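\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\title{Exchanging One Sample: A Short Proof of the\\
Recovery Guarantees of CAFE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vertical federated learning, a server that knows the indices of each batch
can reconstruct private data from aggregated gradients. The CAFE attack of Jin
et al.\ rests on two theorems, which say that its first two objectives are
strongly convex and that stochastic gradient descent (SGD) on them reaches the
ground truth. The original proofs use two explicit Hessians, an eigenvalue
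computation, the Schur product theorem and an external convergence theorem. In
this paper, we prove both theorems without any of these. We subtract two batches
that differ in one sample, and we expand the squared error after one SGD step.
The same argument shows that, short of full-batch training, the width and rank
assumptions of the second theorem can be dropped: it is necessary and sufficient
that no sample has a zero gradient at the attacked layer.
\end{abstract}

\section{Introduction}
In vertical federated learning (VFL), several workers hold different features of
the same $N$ samples. They must all process the same batch in each iteration, so
the server announces which $K$ samples to use. Jin, Chen, Hsu, Yu and Chen
\cite{cafe} turned this knowledge into an attack called CAFE. Step I of the
attack recovers each sample's gradient at the output of the first fully connected
(FC) layer. Step II recovers each sample's input to that layer. Step III searches
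for data that match these inputs.

The main theoretical results of \cite{cafe} are its Theorems 1 and 2, which
guarantee the success of Steps I and II. The first assumes $K<N$. The second
assumes that the layer has more than $N$ output units and that the $N$ per-sample
gradients are linearly independent. Both are proved by working out a Hessian
entry by entry.

Such computations can be avoided. Each objective is a sum of squares of linear
functions of the error, so it is enough to check that an error invisible in every
batch is zero. This paper makes the following contributions.
\begin{enumerate}
\item[\bf C1)] We give a short, self-contained proof of both theorems, including
almost sure convergence of SGD. No probability, Hessian or eigenvalue is
computed. The complete proof is Appendices \ref{app:lemmas}--\ref{app:two}.
\item[\bf C2)] We find the exact condition under which Step II succeeds. For
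$K<N$, it places no limit on the number of samples in terms of the layer width.
\item[\bf C3)] As a complement, we give explicit rates and error bounds for
inexact runs, correcting an estimate in the supplement of \cite{cafe}.
\end{enumerate}

\section{Related Work}
Reconstruction of training data by gradient matching was developed in
\cite{dlg,geiping}, and \cite{geiping} also recovers a single input to an FC
layer analytically. For the two theorems studied here, the only earlier proof we
know is the one in \cite{cafe}. It derives convergence by citing Rakhlin, Shamir
and Sridharan \cite{rss}, whose results assume a uniform bound on the second
moment of the stochastic gradients. We need no such assumption. Table
\ref{tab:compare} compares the two proofs.

Both of our ingredients are old. That all sums of $K$ out of $N>K$ numbers
determine the numbers is folklore, and is an elementary case of Gottlieb's rank
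theorem for inclusion matrices \cite{gottlieb}. Combining overlapping sums is a
classical attack on statistical databases \cite{djl}, and it has been applied to
multi-round secure aggregation in \cite{lam,so}. Our one-step estimate for SGD is
the standard one for consistent linear systems. See Strohmer and Vershynin
\cite{sv} and, for constant steps and general smooth convex losses, Needell,
Srebro and Ward \cite[Theorem 2.1]{nsw}. Our contribution is the observation that
these two facts are all that CAFE requires, together with the resulting exact
condition for Step II. We prove both facts in full.

Strong convexity can also be deduced from the known second moments of a uniformly
random batch \cite[Lemma 3.4]{qr}, \cite[Appendix D.2]{miso}. We use those
moments only in Appendix \ref{app:bounds}, to obtain explicit constants.

\begin{table}[t]
\centering\small
\caption{The original proof and the present one. Notation is defined in
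Section \ref{sec:main}.}
\label{tab:compare}
\begin{tabular}{p{2.9cm}p{5.7cm}p{4.7cm}}
\toprule
 & Jin et al.\ \cite{cafe} & This paper\\
\midrule
Step I convexity & Block Hessian, inclusion probabilities, eigenvalues, cases
$K=1$ and $K>1$ & Subtract two batches\\[3pt]
Step II convexity & Second block Hessian, Hadamard factorization, Schur product
theorem & Linear independence, or the same subtraction\\[3pt]
Convergence of SGD & Cited from \cite{rss} & Expand one square\\[3pt]
Step II hypothesis & $N<d_2$ and $\operatorname{Rank}(V^*)=N$ (the proof also
uses $K<N$) & Necessary and sufficient\\
\bottomrule
\end{tabular}
\end{table}

\section{Recovery Guarantees for CAFE}\label{sec:main}
In this section, we fix the setting, explain the idea and state the two
theorems. As in the theorems of \cite{cafe}, the model parameters $\Theta$ stay
fixed during the attack.

\subsection{Preliminaries}
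\noindent\textbf{Batches.} Let $\cD=\{(x_n,y_n)\}_{n=1}^N$ be the data and let
$1\le K\le N$. A batch is a vector $s\in\{0,1\}^N$ with exactly $K$ ones, and
$\cS$ is the set of batches. The server draws $s^1,s^2,\dots$ independently and
uniformly from $\cS$. It observes the gradients of the batch loss
\[
\cL(\Theta,\cD(s))=\frac1K\sum_{n=1}^N s[n]\,\cL(\Theta,x_n,y_n).
\]
Vectors carry the Euclidean norm and matrices the Frobenius norm.

\medskip\noindent\textbf{Gradients at the first FC layer.} For sample $n$, this
layer maps $h_n\in\R^{d_1}$ to $u_n=\Theta_1^\top h_n+b_1\in\R^{d_2}$. Put
$v_n^*=\frac1K\nabla_{u_n}\cL(\Theta,x_n,y_n)$. The chain rule gives
\begin{equation}\label{eq:chain}
\nabla_{b_1}\cL(\Theta,\cD(s))=\sum_{n}s[n]\,v_n^*,\qquad
\nabla_{\Theta_1}\cL(\Theta,\cD(s))=\sum_{n}s[n]\,h_n(v_n^*)^\top .
\end{equation}
The \emph{ground truth} consists of the matrices $V^*\in\R^{N\times d_2}$ and
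$H\in\R^{N\times d_1}$ with rows $v_n^*$ and $h_n$. (In the notation of
\cite{cafe}, $V^*=\frac NK\nabla_U\cL(\Theta,\cD)$. The known factor $N/K$
converts an average over the dataset into an average over a batch.)

\medskip\noindent\textbf{SGD.} For an objective $\cF(X)=\E_s\,\cF(X;s)$, SGD is
the iteration
\[
X_{t+1}=X_t-\eta_t\nabla\cF(X_t;s^t).
\]
The starting point is arbitrary. If it is random and independent of the batches,
we condition on it. The step sizes are not specified in the theorems of
\cite{cafe}. We call deterministic steps $\eta_t\ge0$ \emph{$L$-admissible} if
\[
\sum_t\eta_t=\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\eta_t<1/L .
\]
This includes every constant step in $(0,1/L)$. It also includes, whatever $L$
is, every non-summable schedule tending to zero, such as the schedule
$\eta_t=1/(\lambda t)$ of \cite{rss}.

\subsection{Why does aggregation fail to hide a sample?}
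Suppose that a wrong guess for $V^*$ reproduces the bias gradient of every batch.
Then the errors of the individual samples cancel in every batch. Replacing one
sample of a batch by another preserves the cancellation, so any two samples have
the same error. But $K$ equal errors cancel only if they are zero, so the guess
was right after all.

This is already strong convexity, because a quadratic form that is positive away
from the origin is strongly convex. It also gives convergence. The ground truth
fits every batch exactly, so a small SGD step never increases the distance to it,
and on average it decreases that distance.

\subsection{The two recovery steps}
\noindent\textbf{Step I: Recovering the per-sample gradients.} The attacker
minimizes $\cF_1(V)=\E_s\,\cF_1(V;s)$ over $V\in\R^{N\times d_2}$, where
\[
\cF_1(V;s)=\big\|V^\top s-\nabla_{b_1}\cL(\Theta,\cD(s))\big\|^2 .
\]

\begin{theorem}\label{thm:one}
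Let $K<N$. Then $\cF_1$ is strongly convex with minimizer $V^*$, and SGD with
$K$-admissible steps converges to $V^*$ almost surely.
\end{theorem}

This is Theorem 1 of \cite{cafe}, and its proof is in Appendix \ref{app:one}.
The threshold $1/K$ on the steps cannot be raised. Indeed, one step multiplies
$V-V^*$ by $I-2\eta ss^\top$, which shortens no vector when $\eta\ge1/K$.

\medskip\noindent\textbf{Step II: Recovering the layer inputs.} Given $V^*$, the
attacker minimizes $\cF_2(\hat H)=\E_s\,\cF_2(\hat H;s)$ over matrices
$\hat H\in\R^{N\times d_1}$ with rows $\hat h_n$, where
\[
\cF_2(\hat H;s)=\Big\|\sum_n s[n]\,\hat h_n(v_n^*)^\top
-\nabla_{\Theta_1}\cL(\Theta,\cD(s))\Big\|^2 .
\]

\begin{theorem}\label{thm:two}
Let $L_2=K\max_n\|v_n^*\|^2$, and suppose that at least one of the following
holds:
\begin{enumerate}
\item[(a)] $\operatorname{Rank}(V^*)=N$;
\item[(b)] $K<N$, and $v_n^*\ne0$ for every $n$.
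\end{enumerate}
Then $\cF_2$ is strongly convex with minimizer $H$, and SGD with
$L_2$-admissible steps converges to $H$ almost surely. If neither condition
holds, $\cF_2$ has more than one minimizer.
\end{theorem}

Case (a) contains Theorem 2 of \cite{cafe}, for every batch size including
$K=N$. Case (b) applies to any number of samples, even when $d_2=1$. The proof
is in Appendix \ref{app:two}.

The proofs of both theorems use uniform sampling only through the fact that each
batch has positive probability. They therefore hold unchanged for independent
draws from any fixed distribution on $\cS$ with this property.

\section{Conclusions}
In this paper, we derived both recovery theorems of CAFE from an exchange of one
sample and a one-step estimate for SGD. The argument also shows that, when
$K<N$, having more samples than hidden units does not prevent recovery of the
layer inputs. Like the original theorems, our results concern Steps I and II for
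a fixed model. They make no claim about Step III.

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Two Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:swap}
Let $K<N$, and let $a_1,\dots,a_N$ lie in a real vector space. If
$\sum_n s[n]\,a_n=0$ for every batch $s$, then every $a_n$ is zero.
\end{lemma}

\begin{proof}
Given $i\ne j$, choose $K-1$ of the other $N-2$ indices. Adding $i$ gives one
batch and adding $j$ gives another. Subtracting their sums yields $a_i=a_j$.
Hence every batch sum equals $Ka_1$, and $a_1=\dots=a_N=0$.
\end{proof}

\begin{lemma}\label{lem:sgd}
Let $\cF(X;s)=\|A_s(X-X^*)\|^2$, where the $A_s$ are linear maps between
finite-dimensional Euclidean spaces, each of operator norm at most $\sqrt L$.
Suppose that only $Z=0$ satisfies $A_sZ=0$ for all $s\in\cS$. Then $\cF$ is
strongly convex with minimizer $X^*$, and SGD with $L$-admissible steps converges
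to $X^*$ almost surely.
\end{lemma}

\begin{proof}
The quadratic form $Q(Z)=\E_s\|A_sZ\|^2$ is positive for $Z\neq0$. Thus
$Q(Z)\ge\mu\|Z\|^2$, where $\mu>0$ is its minimum on the unit sphere. The form
$Q-\mu\|\cdot\|^2$ is nonnegative and hence convex. So $\cF(X)=Q(X-X^*)$ is
strongly convex with minimizer $X^*$.

Write $Z_t=X_t-X^*$ and $A=A_{s^t}$, so that $Z_{t+1}=Z_t-2\eta_tA^\top AZ_t$.
Choose $\delta>0$ and $t_0$ with $1-\eta_tL\ge\delta$ for all $t\ge t_0$. For
these $t$,
\begin{equation}\label{eq:step}
\|Z_{t+1}\|^2=\|Z_t\|^2-4\eta_t\|AZ_t\|^2+4\eta_t^2\|A^\top AZ_t\|^2
\le\|Z_t\|^2-4\delta\eta_t\|AZ_t\|^2 .
\end{equation}
Each $Z_t$ takes finitely many values and is independent of $s^t$. Taking
expectations therefore gives
\begin{equation}\label{eq:mean}
\E\|Z_{t+1}\|^2\le(1-4\delta\mu\eta_t)\,\E\|Z_t\|^2
\le e^{-4\delta\mu\eta_t}\,\E\|Z_t\|^2 .
\end{equation}
Since $\sum_t\eta_t=\infty$, we get $\E\|Z_t\|^2\to0$. By \eqref{eq:step},
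$\|Z_t\|^2$ is nonincreasing for $t\ge t_0$ along every sequence of batches. Its
limit is thus nonnegative with mean at most $\lim_t\E\|Z_t\|^2=0$, and so is zero
almost surely.
\end{proof}

\section{Proof of Theorem 1}\label{app:one}
For a matrix $Z$ with rows $z_1,\dots,z_N$, put $A_sZ=\sum_n s[n]\,z_n$. By
\eqref{eq:chain}, $\cF_1(V;s)=\|A_s(V-V^*)\|^2$, and by Cauchy--Schwarz,
$\|A_sZ\|^2\le K\|Z\|^2$. If $A_sZ=0$ for all $s$, then $Z=0$ by Lemma
\ref{lem:swap}. Lemma \ref{lem:sgd} now gives the theorem. \qed

\section{Proof of Theorem 2}\label{app:two}
This time put $A_sZ=\sum_n s[n]\,z_n(v_n^*)^\top$. By \eqref{eq:chain},
$\cF_2(\hat H;s)=\|A_s(\hat H-H)\|^2$, and by Cauchy--Schwarz,
$\|A_sZ\|^2\le L_2\|Z\|^2$. Suppose that $A_sZ=0$ for all $s$.
\begin{itemize}
\item In case (a), the $v_n^*$ are linearly independent, so $A_sZ=0$ forces
$z_n=0$ for each $n$ in the batch $s$. Every $n$ lies in some batch.
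\item In case (b), Lemma \ref{lem:swap} gives $z_n(v_n^*)^\top=0$ for each $n$,
and $v_n^*\ne0$.
\end{itemize}
In both cases $Z=0$, and Lemma \ref{lem:sgd} gives strong convexity and
convergence.

If neither condition holds, then either some $v_n^*$ is zero, or $K=N$ and
$\sum_n c_nv_n^*=0$ for some $c\ne0$. In the first case $\cF_2$ does not depend
on $\hat h_n$. In the second it is unchanged when each $\hat h_n$ is replaced by
$\hat h_n+c_nz$, for any $z\in\R^{d_1}$. Either way, $H$ is not the only
minimizer. \qed

\section{Explicit Guarantees for Finite Runs}\label{app:bounds}
This appendix is not needed for Theorems \ref{thm:one} and \ref{thm:two}. Let
$K<N$, let the batches be uniform, and put
\[
p=\frac{K(N-K)}{N(N-1)},\qquad q=\frac{K(K-1)}{N(N-1)} .
\]
Then $\E\,s[n]^2=K/N=p+q$, and $\E\,s[m]s[n]=q$ for $m\ne n$. Expanding the
square gives the known identity \cite{qr,miso}
\begin{equation}\label{eq:moment}
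\E_s\Big\|\sum_n s[n]\,a_n\Big\|^2
=p\sum_n\|a_n\|^2+q\Big\|\sum_n a_n\Big\|^2\ \ge\ p\sum_n\|a_n\|^2
\end{equation}
for any elements $a_1,\dots,a_N$ of a Euclidean space.

\subsection{Convergence rates}
By \eqref{eq:moment}, the constant $\mu$ in Lemma \ref{lem:sgd} is at least $p$
in Step I and at least $p\min_n\|v_n^*\|^2$ in Step II. For the constant step
$\eta=1/(2L)$, we may take $\delta=1/2$ and $t_0=1$ in \eqref{eq:mean}. Under
the hypotheses of the theorems, each iteration then multiplies the mean squared
error by at most
\[
1-\frac{N-K}{N(N-1)}\quad\text{in Step I},\qquad
1-\frac{N-K}{N(N-1)}\cdot\frac{\min_n\|v_n^*\|^2}{\max_n\|v_n^*\|^2}
\quad\text{in Step II}.
\]
For the schedule $\eta_t=1/(\lambda t)$ with $0<\lambda\le2\mu$, inequality
\eqref{eq:mean} with $\delta=1/2$ gives $\E\|Z_t\|^2=O(1/t)$, which is the rate
in \cite{rss}.

\subsection{Error after stopping}
In practice, Step II is run with an approximation of $V^*$. The errors of the two
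steps combine as follows.

\begin{proposition}
Let $V$ have nonzero rows $v_n$, and suppose that $\cF_1(V)\le\phi_1$. Suppose
also that the Step II objective, with $V$ in place of $V^*$, is at most $\phi_2$
at $\hat H$. Then
\[
\|V-V^*\|^2\le\frac{\phi_1}{p},\qquad
\|\hat H-H\|\le
\frac{\sqrt{\phi_2}+\sqrt{\phi_1}\,\max_n\|h_n\|}{\sqrt p\,\min_n\|v_n\|}.
\]
\end{proposition}

\begin{proof}
The first bound is \eqref{eq:moment} with $a_n=v_n-v_n^*$. Next take
$a_n=\hat h_nv_n^\top-h_n(v_n^*)^\top$, for which \eqref{eq:chain} and
\eqref{eq:moment} give $\sum_n\|a_n\|^2\le\phi_2/p$. Since
\[
(\hat h_n-h_n)v_n^\top=a_n-h_n(v_n-v_n^*)^\top,
\]
the triangle inequality for $N$-tuples of matrices yields
\[
\min_n\|v_n\|\cdot\|\hat H-H\|\le\sqrt{\phi_2/p}+\max_n\|h_n\|\cdot\|V-V^*\| .
\]
Inserting the first bound completes the proof.
\end{proof}

Separately from its two theorems, the supplement of \cite{cafe} states that
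$\|V-V^*\|^2\le\frac NK\phi_1$ whenever $\cF_1(V;s)<\phi_1$ for all $s$. That
constant is too small. For $N=3$, $K=2$, $d_2=1$ and $V-V^*=(1,-1,0)^\top$, the
three batch objectives are $0$, $1$ and $1$. The hypothesis holds with
$\phi_1=1.1$, yet $\|V-V^*\|^2=2>1.65$. The proposition replaces this estimate
and the Step II estimate derived from it.

\end{document}
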